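\documentclass[reprint,amsmath,amssymb,aps,prb]{revtex4-2}
\usepackage{amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lmax}{l_{\mathrm{max}}}
\newcommand{\nrad}{n_{\mathrm{rad}}}
\newcommand{\fcut}{f_{\mathrm{cut}}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Completeness of Atomic Representations with a Single Tagged Neighbor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Low-order correlations of the neighbor density do not determine an atomic environment. Nigam, Pozdnyakov, Huguenin-Dumittan and Ceriotti restored completeness by tagging two neighbors and applying a non-linear function to each of the resulting triplets. This gives universal approximation in the limit of a complete basis. We prove that one tagged neighbor is enough. On any compact family of environments with at most $n$ neighbors at distinct positions, every continuous invariant function is \emph{exactly} a sum of at most $n$ pair terms. Each term is a continuous function of features that are at most cubic in the density, computed with $2n$ radial functions and angular momenta up to $7n$. The correlation order three is optimal, and both resolutions are optimal up to constant factors. The optimal order becomes four if atoms may coincide, and five if they carry arbitrary positive weights. For weighted points in $d$ dimensions, we show that an additive model of bounded order needs exactly $\lfloor d/2\rfloor$ tags, against the $d-1$ used to fix a local frame.
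\end{abstract}

\maketitle

A machine-learning model of matter sees a group of atoms through a representation, which is usually made invariant to rotations and to the labeling of the atoms~\cite{musil}. If two different geometries have the same representation, no amount of training can separate their properties. One therefore asks for representations that are \emph{complete}. The most common ones, the correlations of $\nu$ neighbors around a central atom, are incomplete for $\nu=2$ and $3$~\cite{pozd}, and degenerate pairs are now known up to $\nu=7$~\cite{domina}. At any fixed order they also need an angular resolution at least quadratic in the number $n$ of neighbors~\cite{domina,hordan26}.

Nigam \emph{et al.}~\cite{nigam} avoided these degeneracies by \emph{tagging} two neighbors $i_1,i_2$ of the center $i$. The tags fix a coordinate system, in which the density describes the whole environment $A_i$. Their main theorem states that non-linear functions of these three-center features, summed over the $n(n-1)$ choices of tags, yield a universal approximator of continuous invariant functions as the basis is converged. Other complete invariants rest on similar local frames~\cite{widdowson,dellerose,hordan24}. Ref.~\cite{nigam} regards potentials made of \emph{pair} terms~\cite{allegro} as an intermediate step towards this construction. A single tag fixes only an axis, and averaging over rotations about that axis can lose information. In this Letter we find the exact correlation order at which one tag becomes sufficient. In doing so we also replace approximation by equality, and the complete basis by an explicit finite one.

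An environment consists of neighbors $k$ with species $a_k$ from a finite set, weights $w_k$, and positions $\br_k$ relative to the center, with $0<r_k<r_{\rm cut}$. We consider three classes. In the physical one, which we call \emph{simple}, positions are distinct and $w_k=1$. In \emph{overlapping} environments $w_k=1$ and positions may coincide. In \emph{weighted} environments positions are distinct and the $w_k$ are arbitrary positive numbers. Two environments are \emph{congruent} if they differ by a proper rotation and a relabeling.

To describe the pair $A_{ij}$, take any rotation $\hat R_j$ that brings $\br_j$ onto the positive $z$ axis, and expand the rotated density,
\begin{equation}
\rho^{(j)}_{a\kappa lm}=\sum_{k:\,a_k=a} w_k\,\fcut(r_k)\,r_k^{\kappa}\,Y_l^m(\hat R_j\hat{\br}_k).
\label{eq:coeff}
\end{equation}
Here $0\le\kappa<\nrad$ and $l\le\lmax$. The function $\fcut$ is continuous, positive on $[0,r_{\rm cut})$ and zero beyond. The two-center descriptor $\bxi(A_{ij})$ of order $\nu$ is the vector of all products
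\begin{equation}
\fcut(r_j)\prod_{\alpha=1}^{s}\rho^{(j)}_{a_\alpha\kappa_\alpha l_\alpha m_\alpha},
\quad 0\le s\le\nu,\quad \sum_\alpha m_\alpha=0.
\label{eq:feat}
\end{equation}
The last condition makes $\bxi$ independent of the choice of $\hat R_j$, and hence continuous and rotationally invariant. These are ordinary two-center density correlations~\cite{ncenter}, written in the frame of the bond~\cite{escn}. Like the features of Ref.~\cite{nigam}, they include pseudoscalars.

\begin{theorem}\label{thm:main}
Let $\nu=3$ for simple, $\nu=4$ for overlapping, and $\nu=5$ for weighted environments. Consider the non-empty environments of the chosen class with at most $n$ neighbors, and let
\[
\nrad\ge 2n,\qquad \lmax\ge(5\nu-1)n/2 .
\]
(a) Every $A_i$ has a neighbor $j$ whose descriptor alone determines it: if $\bxi(A'_{i'j'})=\bxi(A_{ij})$ for a neighbor $j'$ of another such environment $A'_{i'}$, then $A'_{i'}$ is congruent to $A_i$.

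(b) Let $y$ be a continuous invariant function on a compact family of such environments, and let $\varepsilon>0$. There is a continuous $\psi$, with $\psi(0)=0$ and $\sup|\psi|\le(1+\varepsilon)\sup|y|$, such that throughout the family
\begin{equation}
y(A_i)=\sum_{j\in A_i}\psi\big(\bxi(A_{ij})\big).
\label{eq:sum}
\end{equation}
\end{theorem}

By a compact family we mean a compact set of labeled configurations of $n$ atoms with non-zero positions. Atoms are allowed to cross the cutoff, and ``invariant'' means that $y$ depends only on the congruence class of the atoms inside it. No genericity is assumed. Replacing $\psi$ by a neural network gives a universal approximator that evaluates the network at most $n$ times per environment.

The proof is given in the Supplemental Material (SM), and the idea is as follows. Around the bond, the environment splits into coaxial rings. Any atom on one of these rings could serve as a second tag, and would give a \emph{view} of the environment in a full coordinate system. The features~\eqref{eq:feat} contain the moments, up to degree $\nu-1$, of the distribution of views along the ring. We choose $j$ so that its direction belongs to a pair at the smallest angular distance. The ring at that distance then contains at most five directions, so only a few views have to be recovered from their moments. The rings for which this is difficult are very symmetric, and they can occur at all closest pairs only if the directions form an octahedron or an icosahedron. These two cases are treated directly.

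\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\hline\hline
Class & Optimal $\nu$ & $\nrad$ & $\lmax$ & Example \\
\hline
simple & 3 & $2n$ & $7n$ & 7\\
overlapping & 4 & $2n$ & $\lceil 19n/2\rceil$ & 15\\
weighted & 5 & $2n$ & $12n$ & 12\\
\hline\hline
\end{tabular}
\caption{The smallest correlation order that is complete with one tag, and a sufficient resolution. The last column gives the number of neighbors in a degenerate pair at order $\nu-1$.}
\label{tab:orders}
\end{table}

The same two polyhedra show that none of the orders can be lowered (Table~\ref{tab:orders}).

\begin{theorem}\label{thm:sharp}
The following hold for a single species, even if $r_j$ and $w_j$ are appended to $\bxi(A_{ij})$.

(a) In each class, at one order below that of Theorem~\ref{thm:main}, there are two non-congruent environments with the same multiset of descriptors at every resolution.

(b) For $\nu=2$, sums of the form~\eqref{eq:sum} cannot approximate all continuous $O(3)$-invariant functions of simple environments with 13 neighbors.

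(c) At any order, if $\lmax<\lfloor n/2\rfloor$ or $\nrad<\lfloor n/4\rfloor$, there are two non-congruent simple environments with at most $n$ neighbors and the same multiset of descriptors.
\end{theorem}

The case $\nu=2$ is what one obtains from the three-center features by summing over $i_2$ before the non-linear layer. Removing the second tag therefore raises the body order of the features from four to five, and this cost cannot be avoided.

One tag suffices because the rotation group has rank one. To make this precise, consider weighted environments in $\mathbb R^d$ with $N$ tags, at unlimited resolution. The descriptor of order $\nu$ is the weighted histogram of the $SO(d)$-classes formed by the tags and up to $\nu$ further neighbors, with repetitions allowed.

\begin{theorem}\label{thm:rank}
Let $d\ge2$ and $h=\lfloor d/2\rfloor$. With $N=h$ tags and order $d+2\cdot3^{dh}$, every weighted environment is determined by the descriptor of one tuple of tags. Every continuous invariant function on a compact family with a fixed number of neighbors is then a sum, over tuples, of a continuous function of the descriptor. With $N<h$, such sums are not universal approximators at any fixed order.
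\end{theorem}

In summary, pair terms built on cubic density correlations represent every continuous local property exactly, and we have found the smallest order and the smallest growth of the resolution for which this is true. Some limitations remain. We prove continuity of $\psi$, and make no claim about its derivatives. The resolutions are worst-case values, much larger than those used in practice. Finally, the pairs in Theorem~\ref{thm:sharp}(a) are mirror images. Part (b) rules out additive $\nu=2$ models for reflection-invariant targets too, but we do not know whether the whole multiset of $\nu=2$ descriptors determines a simple environment up to reflection.

\section*{Supporting Information}
The SM below contains the complete proofs, a comparison with earlier results, and the construction of the degenerate environments.

\onecolumngrid
\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

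\section{Summary of two-center descriptors}\label{sec:rings}

In the usual construction~\cite{ncenter}, one couples $s$ density coefficients to angular momentum $\lambda$ and contracts the result with $Y_\lambda(\hat\br_j)$. In the frame of the bond, this contraction selects the component with magnetic index zero. The products~\eqref{eq:feat} are thus another basis for the angular part of those features. We first translate them into real space.

From here to the end of Sec.~\ref{sec:choice}, the parameters are those of Theorem~\ref{thm:main}, and we assume $\bxi(A_{ij})=\bxi(A'_{i'j'})$. Rotate both environments so that their tags lie on the positive $z$ axis. A \emph{channel} $c=(a,r,\theta)$ is a species, radius and polar angle occupied in at least one of them. Let $F_c(t)\ge0$ be the total weight of $A_i$ in channel $c$ at azimuth $t\in\mathbb T=\mathbb R/2\pi\mathbb Z$, with $t=0$ on the axis. Put $\hat F_c(m)=\sum_tF_c(t)e^{\ii mt}$. Primes refer to $A'_{i'}$.

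For fixed $m$, the harmonics with $|m|\le l\le\lmax$ span the functions $e^{\ii mt}\sin^{|m|}\!\theta\;p(\cos\theta)$ with $\deg p\le\lmax-|m|$. At most $2n$ radii and $2n$ polar angles occur in the two environments together. Set
\[
M=\lmax-2n\ \ge\ 5(\nu-1)n/2\ \ge\ 5n .
\]
For $|m|\le M$, Lagrange interpolation in $r$ and $\cos\theta$ expresses each off-axis $\hat F_c(m)$ as a linear combination of the coefficients~\eqref{eq:coeff} with the same $m$. The combination is the same for both environments. For $m=0$ this applies to channels on the axis as well. The feature with $s=0$ lets us cancel $\fcut(r_j)$.

It follows that $\hat F_c(0)=\hat F'_c(0)$ for all $c$. Hence the atoms on the axis agree, and every channel is occupied in both environments. From now on we keep only the off-axis channels, for which
\begin{equation}
\prod_{\alpha=1}^s\hat F_{c_\alpha}(m_\alpha)=\prod_{\alpha=1}^s\hat F'_{c_\alpha}(m_\alpha)
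\qquad\Big(s\le\nu,\ \ |m_\alpha|\le M,\ \ \sum_\alpha m_\alpha=0\Big).
\label{eq:fourier}
\end{equation}
Write $F=(F_c)_c$ and $F^t=F(\,\cdot+t)$. To prove congruence it is enough to show that $F'$ is a translate of $F$.

We regard each $F^t$ as a finitely supported vector $v$ with coordinates $v_c(b)$, $b\in\mathbb T$, and use the Euclidean inner product. An \emph{anchor} is a non-empty sum $g$ of channels of $F$ whose support $S$ has at most five points. We write $g'$ for the same sum of channels of $F'$, and $S'$ for its support. The \emph{views} of the anchor are the vectors $F^t$ with $t\in S$.

\begin{lemma}\label{lem:moments}
For every anchor and every channel,
\begin{equation}
\supp F'_c-S'\subseteq\supp F_c-S.
\label{eq:supp}
\end{equation}
For every polynomial $P$ of degree at most $\nu-1$ in the coordinates $v_c(b)$,
\begin{equation}
\sum_{t\in S}g(t)\,P(F^t)=\sum_{t\in S'}g'(t)\,P(F'^{\,t}).
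\label{eq:moments}
\end{equation}
In particular, if an anchor exists then $\|F\|=\|F'\|$.
\end{lemma}

\begin{proof}
For $s\le\nu-1$ define $G(b_1,\dots,b_s)=\sum_tg(t)\prod_\alpha F_{c_\alpha}(t+b_\alpha)$, and define $G'$ likewise. The Fourier coefficients of $G$ are $\hat g(-\sum_\alpha m_\alpha)\prod_\alpha\hat F_{c_\alpha}(m_\alpha)$.

For $s=1$, the support of $G$ is $D_c=\supp F_c-S$, which has at most $5n$ points. The trigonometric polynomial $\prod_{u\in D_c}(1-\cos(b-u))$ is non-negative, has degree at most $5n\le M$, and vanishes exactly on $D_c$. Its sum against $G$ is zero, and by~\eqref{eq:fourier} so is its sum against $G'\ge0$. This proves~\eqref{eq:supp}.

For general $s$, both $G$ and $G'$ are therefore supported on $D_{c_1}\times\dots\times D_{c_s}$. Their Fourier coefficients agree when all $|m_\alpha|\le5n/2$, because then $|\sum_\alpha m_\alpha|\le M$. This range contains at least $5n$ consecutive integers in each variable, so the Vandermonde determinant gives $G=G'$. This is~\eqref{eq:moments} for a monomial.

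For the last claim take $P=1$, and then take the sum of the squares of the finitely many coordinates that are non-zero in some view of either environment.
\end{proof}

\section{Proof of completeness}

We first give conditions under which the moments~\eqref{eq:moments} determine $F$ (Sec.~\ref{sec:frame}). We then show that some neighbor always meets one of them (Secs.~\ref{sec:geometry} and~\ref{sec:choice}). Section~\ref{sec:sum} turns this into the sum formula, and Sec.~\ref{sec:dim} treats arbitrary dimension.

\subsection{Recovering the missing azimuth}\label{sec:frame}

Let $Z_q\subset\mathbb T$ be the cyclic subgroup of order $q$. We say that an angle $b$ \emph{occurs $k$ times} in $S$ if exactly $k$ points $t\in S$ satisfy $t+b\in S$.

\begin{lemma}\label{lem:criteria}
$F'$ is a translate of $F$ in each of the following cases.
\begin{enumerate}
\item[(a)] Some anchor has at most $\nu-1$ distinct views.
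\item[(b)] Some angle occurs $k$ times in the support of an anchor, where $1\le k\le\nu-2$.
\item[(c)] The environments are simple, the anchor is a single channel, and there is an affine function $\lambda$ with integer coefficients such that $\lambda(F^t)$ is $1$ for one $t\in S$ and $0$ for all other $t\in S$.
\item[(d)] $F\neq0$, and for some $q\le\nu$ every channel of $F$ is supported in a coset of $Z_q$.
\item[(e)] $\nu\ge4$, $F$ is integer-valued, and some anchor is supported in a coset of $Z_5$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a translate $u$ of $F$, put $\Delta_u(v)=\|F\|^2-\langle v,u\rangle$. This function is affine in $v$. On all translates of $F$ and of $F'$ it equals $\frac12\|v-u\|^2$, since they have the same norm.

(a) Apply~\eqref{eq:moments} to $P=\prod_u\Delta_u$, with $u$ running over the distinct views. The left side is zero, the terms on the right are non-negative, and $S'$ is non-empty. Hence some $F'^{\,t}$ equals some $u$.

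(b) Let $b$ be the angle. Let $\gamma(v)$ be the sum of $v_c(b)$ over the channels of the anchor, so that $\gamma(F^t)=g(t+b)$. Taking $P=\gamma$ shows that $\gamma(F'^{\,t'})>0$ for some $t'\in S'$. Now take $P=\gamma\prod_u\Delta_u$, with $u$ running over the at most $k$ views on which $\gamma>0$. As in (a), $F'^{\,t'}$ must equal one of them.

(c) Let $t_0$ be the point with $\lambda(F^{t_0})=1$. Taking $P=\lambda$ and $P=\lambda^2$ shows that the integers $\lambda(F'^{\,t})$, $t\in S'$, have sum $1$ and sum of squares $1$. So one of them, at $t'$ say, is $1$, and the others vanish. Taking $P(v)=\lambda(v)v_c(b)$ for all $c$ and $b$ gives $F^{t_0}=F'^{\,t'}$.

(d) Since $q\le5$, every channel is an anchor. Choose $s_c\in\supp F_c$ for each $c$. Fix a channel $c_0$ and translate $F'$ so that $s_{c_0}\in\supp F'_{c_0}$. By~\eqref{eq:supp}, every $F'_c$ is then supported in $s_c+Z_q$, like $F_c$. We claim that
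\[
\sum_{t\in Z_q}P(F^t)=\sum_{t\in Z_q}P(F'^{\,t})
\]
for every $P$ of degree at most $\nu$ in the coordinates $v_c(b)$ with $b\in s_c+Z_q$. For a non-constant monomial the sums may be extended to all of $\mathbb T$. After a shift of $t$, the claim is then~\eqref{eq:moments} with the first factor as anchor. Take $P=\prod_{t\in Z_q}\Delta_{F^t}$ and conclude as in (a).

(e) By~\eqref{eq:supp}, $S'-S'\subseteq S-S\subseteq Z_5$, so after translations $S,S'\subseteq Z_5$. Call a function $t\mapsto F_c(t+b)$ on $Z_5$ a \emph{slice}. We first find a non-constant sum of slices $f_0$ such that
\begin{equation}
\sum_{t\in Z_5}f_0(t)P(F^t)=\sum_{t\in Z_5}f'_0(t)P(F'^{\,t})\qquad(\deg P\le2).
\label{eq:five}
\end{equation}
If $g$ is not constant on $Z_5$, take $f_0=g$. If $g$ is constant, then $g'$ is the same constant, because it has the same sum and the same sum of squares. If all slices are constant too, (a) applies. Otherwise let $f_0$ be a non-constant slice. Then~\eqref{eq:five} follows from~\eqref{eq:moments} in degree three.

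The function $f_0$ takes non-negative integer values and is not constant. The minimal polynomial of a primitive fifth root of unity is $1+x+\dots+x^4$, so no coefficient $\hat f_0(m)$ vanishes. Put $\chi=\hat f'_0/\hat f_0$. By~\eqref{eq:five}, $f_0$ and $f'_0$ have the same correlations of orders up to three, which means
\[
\chi(m)\chi(-m)=1,\qquad\chi(m)\chi(m')\chi(-m-m')=1 .
\]
Thus $\chi$ is a character modulo five. After translating $F'$ by an element of $Z_5$ we have $f'_0=f_0$. Equation~\eqref{eq:five} for linear $P$ now gives $\hat f_0(-m)\hat f(m)=\hat f_0(-m)\hat f'(m)$ for every slice $f$. Hence $F'=F$.
\end{proof}

\subsection{Geometry of the closest directions}\label{sec:geometry}

Let $Y$ be the set of directions of the neighbors in $A_i$, and suppose that it is not contained in a line. Let $\delta\in(0,\pi)$ be the smallest angle between two elements of $Y$. If $x\in Y$ has other directions at angle $\delta$, their azimuths about $x$ form the \emph{contact ring} $S_x$. A \emph{rectangle} is a translate of $\{0,a,\pi,\pi+a\}$ with $0<a\le\pi/2$. It is \emph{rational} if $a/\pi$ is rational.

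\begin{lemma}\label{lem:sphere}
Any two points of a contact ring are more than $60^\circ$ apart, so the ring has at most five points. If all contact rings are rational rectangles, $Y$ is a regular octahedron. If all are regular pentagons, $Y$ is a regular icosahedron.
\end{lemma}

\begin{proof}
If two azimuths in $S_x$ differ by $\beta\in(0,\pi]$, the cosine rule and the minimality of $\delta$ give $\cos^2\delta+\sin^2\delta\cos\beta\le\cos\delta$. That is,
\begin{equation}
\cos\beta\le\frac{\cos\delta}{1+\cos\delta}<\frac12 .
\label{eq:sixty}
\end{equation}

Suppose that every contact ring has at least four points. Join the pairs of directions at angle $\delta$ by shortest arcs, and discard isolated directions. This graph is planar, since a crossing would put two endpoints closer than $\delta$ by the triangle inequality. It has at least twice as many edges as vertices, so by Euler's formula it contains a triangle. The angle $\alpha$ of this equilateral triangle attains equality in the first inequality of~\eqref{eq:sixty}. Thus $\alpha$ is the smallest gap in the ring of a vertex $x$ of the triangle, and
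\begin{equation}
(2-2\cos\alpha)(2+2\cos\delta)=4 .
\label{eq:triangle}
\end{equation}

Assume that all rings are rational rectangles. Then $\alpha/\pi$ is rational. Each ring is invariant under a half-turn, so each arc continues along its great circle in steps of $\delta$. Since $Y$ is finite, $\delta/\pi$ is rational as well. Hence $\zeta=e^{\ii\alpha}$ and $\eta=-e^{\ii\delta}$ are roots of unity different from $\pm1$, and~\eqref{eq:triangle} reads
\[
(1-\zeta)(1-\bar\zeta)(1-\eta)(1-\bar\eta)=4 .
\]
Take a $2$-adic valuation in which $2$ has value $1$. For a root of unity $\omega\ne1$, the value of $1-\omega$ is $2^{1-k}$ if $\omega$ has order $2^k$, and zero otherwise. Each of the four factors thus has value at most $1/2$, and the values add up to $2$. So $\zeta$ and $\eta$ have order four, and $\alpha=\delta=90^\circ$. Then $Y$ contains $x$, a square on its equator, and $-x$. Every other direction is less than $90^\circ$ from one of these six, so $Y$ is the octahedron.

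If all rings are regular pentagons, then $\alpha=72^\circ$ and $\cos\delta=1/\sqrt5$. Thus $x$ and its five contacts are vertices of a regular icosahedron $I$. If two adjacent vertices of $I$ lie in $Y$, the ring of each is the regular pentagon through the other, so all their neighbors in $I$ lie in $Y$. Hence $I\subseteq Y$. Every direction is less than $\delta$ from a vertex of $I$, so $Y=I$.
\end{proof}

\begin{lemma}\label{lem:gaps}
Let $S\subset\mathbb T$ consist of four or five points, pairwise more than $60^\circ$ apart. Then some angle occurs exactly once in $S$, or $S$ is a rectangle, or $S$ lies in a coset of $Z_5$.
\end{lemma}

\begin{proof}
Consider the gaps between consecutive points. A positive angle of at most $120^\circ$ can occur only as a gap. One of at most $180^\circ$ can occur only as a gap or as the sum of two adjacent gaps.

With five points, every gap is below $120^\circ$, and every sum of two adjacent gaps lies strictly between $120^\circ$ and $180^\circ$. Suppose that the gaps are not all equal and that no value appears just once. Their cyclic order is then $aaabb$ or $aabab$, with $a\neq b$. In the first case $2b$ occurs once, and in the second $2a$ does.

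With four points, let $a\le90^\circ$ be the smallest gap. If it appears once we are done, and if it appears four times $S$ is a square. If it appears three times, the remaining gap is $b=360^\circ-3a<180^\circ$. It occurs once unless $b=2a$, in which case $a=72^\circ$.

If $a$ appears twice, let $b\le b'$ be the other gaps, so that $a<b\le180^\circ-a<120^\circ$. If $b<b'$, then $b$ occurs once. If $b=b'$, the order is $abab$ or $aabb$. The first is a rectangle. In the second, $2a$ lies strictly between $120^\circ$ and $180^\circ$ and occurs once.
\end{proof}

\subsection{Choice of the tagged neighbor}\label{sec:choice}

We now prove Theorem~\ref{thm:main}(a). The choice of $j$ below depends only on $A_i$. If $Y$ lies in a line, any neighbor will do: there are no off-axis channels, and the atoms on the axis agree. Otherwise we treat the three classes in turn. To ``tag $x$'' means to take for $j$ any neighbor in the direction $x$.

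\emph{Weighted environments, $\nu=5$.} Suppose that some contact ring $S_x$ is not a regular pentagon. Tag $x$, and take as anchor the sum of all channels with $\theta=\delta$, whose support is $S_x$. If $|S_x|\le4$, Lemma~\ref{lem:criteria}(a) applies. If $|S_x|=5$, some angle occurs once by Lemma~\ref{lem:gaps}, and Lemma~\ref{lem:criteria}(b) applies. If all contact rings are regular pentagons, $Y$ is an icosahedron. We then tag any vertex and use Lemma~\ref{lem:criteria}(d) with $q=5$.

\emph{Overlapping environments, $\nu=4$.} Suppose that some $S_x$ is not a square. Tag $x$ and use the same anchor. If $|S_x|\le3$, Lemma~\ref{lem:criteria}(a) applies. Otherwise Lemma~\ref{lem:gaps} leaves three possibilities. If some angle occurs once, use Lemma~\ref{lem:criteria}(b). If $S_x$ is a non-square rectangle, its smaller gap occurs twice, and (b) applies again. If $S_x$ lies in a coset of $Z_5$, use (e). If all contact rings are squares, $Y$ is an octahedron, and (d) applies to any tag with $q=4$.

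\emph{Simple environments, $\nu=3$.} We first select an anchor that is a single channel.

If some $S_x$ is not a rational rectangle, tag $x$ and take any channel with $\theta=\delta$. Its support $S\subseteq S_x$ is not a rational rectangle either. Indeed, a rectangle inside a contact ring has all gaps below $120^\circ$, so it is the whole ring.

Otherwise $Y$ is an octahedron. Tag any vertex. If every channel is a full square, then any channel is an anchor with one distinct view, and Lemma~\ref{lem:criteria}(a) applies. If not, take a channel with at most three points.

By Lemma~\ref{lem:criteria}(a) we may assume that the anchor has at least three distinct views. Each coordinate $z=v_c(b)$ defines a function $t\mapsto z(F^t)$ from $S$ to $\{0,1\}$, and at least one of these functions is not constant. If one of them takes some value exactly once, Lemma~\ref{lem:criteria}(c) applies with $\lambda=z$ or $\lambda=1-z$. By Lemma~\ref{lem:gaps}, the following cases are exhaustive.
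\begin{enumerate}
\item $|S|=3$. Any non-constant coordinate takes one of its values exactly once.
\item An angle $b$ occurs once. The coordinate $t\mapsto g(t+b)$ takes the value $1$ exactly once.
\item $S$ consists of four points of a coset of $Z_5$. The coordinate $t\mapsto g(t+72^\circ)$ takes the value $0$ exactly once.
\item $S$ is a coset of $Z_5$. Take a non-constant coordinate. If neither value is taken exactly once, then this coordinate or its complement is the indicator $z$ of two points $\{t_0,t_0+u\}$, with $0\ne u\in Z_5$. Replacing $b$ by $b-2u$ gives the indicator $\tilde z$ of $\{t_0+2u,t_0+3u\}$. Use Lemma~\ref{lem:criteria}(c) with $\lambda=1-z-\tilde z$.
\item After a translation, $S=\{0,a,\pi,\pi+a\}$ with $a/\pi$ irrational. There are more than two distinct views, so $F$ does not have period $\pi$. Choose $c$ and $b$ with $F_c(b)+F_c(b+\pi)=1$, and put $e_k=F_c(b+ka)+F_c(b+ka+\pi)$. Then $e_0=1$, while $e_k=0$ for large $k$ because $F_c$ has finite support. So $e_k+e_{k+1}$ is odd for some $k$. This number is the sum of the coordinate $v_c(b+ka)$ over the four points of $S$. That coordinate therefore takes one of its values exactly once.
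\end{enumerate}
This completes the proof of Theorem~\ref{thm:main}(a).\hfill$\square$

\subsection{Permutation invariance and exact representation}\label{sec:sum}

The neighbor selected above can jump as the environment is deformed, so it does not directly define a continuous $\psi$. We obtain one by duality, as in Sternfeld's approach to superpositions of continuous functions~\cite{sternfeld}.

\begin{lemma}\label{lem:dual}
Let $K$ be a compact metric space, and let $A\mapsto[A]$ be a continuous map onto a metric space $Q$. Let $\xi_1,\dots,\xi_J$ be continuous maps from $K$ to a metric space with a marked point $0$. Assume that the multiset of non-zero $\xi_j(A)$ depends only on $[A]$. Assume also that every $A$ has an index $j$ such that $\xi_j(A)\ne0$, and such that $\xi_{j'}(A')=\xi_j(A)$ implies $[A']=[A]$. Then for every $y\in C(Q)$ and $\varepsilon>0$ there is a continuous $\psi$ with $\psi(0)=0$, $\sup|\psi|\le(1+\varepsilon)\sup|y|$ and $y([A])=\sum_j\psi(\xi_j(A))$.
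\end{lemma}

\begin{proof}
Let $\Xi=\{0\}\cup\bigcup_j\xi_j(K)$, and let $E$ be the Banach space of continuous real functions on $\Xi$ that vanish at $0$. Since $K\to Q$ is a quotient map, $T\psi([A])=\sum_j\psi(\xi_j(A))$ defines a bounded operator $T:E\to C(Q)$.

The set $\Gamma=\{(\xi_j(A),[A]):A\in K,\ j\le J\}\subset\Xi\times Q$ is compact. Let $U$ be the set of $\xi\ne0$ whose fiber in $\Gamma$ is a single point, and call that point $p(\xi)$. For each $k$, the $\xi$ whose fiber has diameter at least $1/k$ form a closed set, so $U$ is Borel. The map $p:U\to Q$ has a closed graph and a compact target, so it is continuous. By hypothesis, the number $u([A])$ of indices with $\xi_j(A)\in U$ is at least one.

Let $\mu$ be a finite signed measure on $Q$, and write $\mu=s|\mu|$ with a Borel function $s=\pm1$. Then $T^*\mu$ is a measure on $\Xi\setminus\{0\}$. The identity $\int\psi\,d(T^*\mu)=\int T\psi\,d\mu$ extends, by the monotone class theorem, to bounded Borel $\psi$ with $\psi(0)=0$. Take $\psi=s\circ p$ on $U$ and $\psi=0$ elsewhere. Then $T\psi=us$, and so
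\[
\|T^*\mu\|\ge\int u\,d|\mu|\ge\|\mu\| .
\]
If the adjoint of a bounded operator between Banach spaces satisfies this inequality, the image of the open unit ball contains the open unit ball (Theorem 4.13 of Ref.~\cite{rudin}). This gives $\psi$ on $\Xi$, and Tietze's theorem extends it with the same bound.
\end{proof}

To prove Theorem~\ref{thm:main}(b), let $K$ be the compact family. Let $\xi_j=\bxi(A_{ij})$, which is zero exactly when atom $j$ is not inside the cutoff. Let $[A]$ be the rotation orbit of the measure $\sum_kw_k\fcut(r_k)\delta_{(a_k,\br_k)}$. In the weak topology these orbits form a compact metrizable space $Q$. Within each class, $[A]=[A']$ holds exactly when the environments are congruent. Thus $y$ descends to a continuous function on $Q$, and part (a) supplies the hypothesis of Lemma~\ref{lem:dual}.\hfill$\square$

\subsection{Arbitrary dimension}\label{sec:dim}

We prove the positive part of Theorem~\ref{thm:rank}. Let $V$ be the span of the neighbor positions, and let $e=\dim V$. Consider the ordered bases $(\bb_1,\dots,\bb_e)$ of $V$ made of neighbors. For $2k\le e$, let $\delta_k\in(0,\pi)$ be the angle between the components of $\bb_{2k-1}$ and $\bb_{2k}$ orthogonal to $\bb_1,\dots,\bb_{2k-2}$. Fix a basis that minimizes $(\delta_1,\delta_2,\dots)$ lexicographically. Tag the atoms $\bb_{2k-1}$ with $2k\le e$, and put any unused tags on $\bb_1$.

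A \emph{frame} is an $e$-tuple of neighbors that, together with the tags, is a rotated copy of this basis and its tags, with the same species. We bound the number of frames. Given the first $2k-1$ entries of a frame, the next entry is determined by the direction of its component orthogonal to the first $2k-2$. All possible directions make the angle $\delta_k$ with one fixed direction. Any two of them are at least $\delta_k$ apart. Otherwise the first $2k-2$ entries, followed by these two atoms, would extend to a lexicographically smaller basis.

By~\eqref{eq:sixty}, the normalized components of these directions orthogonal to the fixed one are more than $60^\circ$ apart. The balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$, so there are at most $3^d$ of them. If $e$ is odd, the last entry has at most two possible positions. There are thus at most $B=2\cdot3^{dh}$ frames.

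For each frame, rotate the environment so that the frame becomes the chosen basis. The resulting weight function of species and position in $V$ is its view. Give this view a mass equal to the product of the weights of the frame atoms.

Now let a second tagged environment have the same descriptor of order $d+B$. The histogram of order $e$ shows that it also has frames. The histogram of order $e+1$ shows that it lies in the span of each of them, so its views are defined as well. The histogram of order $e+s$ contains the moments of degree $s$ of the distribution of views. The two distributions therefore have equal moments up to degree $B$.

The second moments show that all views have the same norm. The polynomial $\prod_u\Delta_u$ from Lemma~\ref{lem:criteria}(a) then shows that the two environments share a view, so they are congruent. The sum formula follows from Lemma~\ref{lem:dual}, with tuples of tags as indices and the weak topology on histograms.\hfill$\square$

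\section{Connection to related results}

\subsection{Connection to other complete representations}

The constructions of Refs.~\cite{nigam,widdowson,dellerose,hordan24} attach information to tuples that fix a frame about a center: two points in three dimensions, and $d-1$ in general. Theorems~\ref{thm:main} and~\ref{thm:rank} show that about half of these points can be replaced by correlations of bounded order.

Hordan \emph{et al.}~\cite{hordan26} give explicit parameters for polynomial models. For clouds of $n$ points, they prove completeness of a one-layer MACE model with correlation order $n-1$ and $\lmax\approx9n^2$. Theorem~\ref{thm:main} uses a non-linear function of pair features, and reaches constant order and linear resolution. For simple environments this combination is impossible without a tag. Two coaxial polygons of coprime sizes $q_1,q_2$ defeat the atom-centered features whenever $\nu\lmax<q_1q_2$~\cite{domina}.

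Dym \emph{et al.}~\cite{dym26} recently obtained a complete message-passing network that keeps only scalar and vector features on each point. Their network builds frames from non-linear messages between all pairs of points, and then passes over the cloud again to project it onto these frames. It needs no high angular momenta, but its features are not density correlations of a fixed order. Our result concerns that hierarchy, followed by a single non-linear function and a sum, and gives an exact representation.

The vector~\eqref{eq:feat} is long, although its length is polynomial in $n$. For unit weights and a piecewise polynomial $\fcut$, its values form a semialgebraic set of dimension at most $3n$. By the standard dimension count of Ref.~\cite{dymgortler}, a generic linear map to $\mathbb R^{6n+1}$ is injective on this set. Theorem~\ref{thm:main} holds unchanged for the projected features.

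\subsection{Connection to reconstruction problems}

The study of closest pairs on the sphere, with regular polyhedra appearing as exceptions, goes back at least to Leech's classification of balanced configurations~\cite{leech}. That classification is the main tool of Ref.~\cite{dym26}. Lemma~\ref{lem:sphere} is in the same spirit, but it needs only the contact rings and no computer enumeration. Using a small recognizable part of a set as a reference for the rest is familiar from the reconstruction of planar sets~\cite{prs}. Polynomials that isolate finitely many configurations are also used in Ref.~\cite{hordan26}. The character argument in Lemma~\ref{lem:criteria}(e), and the different behavior of integer and real weights, come from the theory of correlations on cyclic groups~\cite{gm,pebody}. That theory requires order six for a general subset of a cyclic group. Here the freedom to choose the axis lowers the order to three.

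\section{Construction of degenerate environments}

\subsection{Simple environments at order two}

Let $C$ be a union of shells $r\{\epsilon_1\be_1,\epsilon_2\be_2,\epsilon_3\be_3\}$, each with its own radius $r$ and signs $\epsilon_k$. For a permutation $\sigma$ of $\{1,2,3\}$, put
\[
A^\sigma=C\cup\{\pm r'\be_{\sigma(1)}\}\cup\{\pm r''\be_{\sigma(2)}\},
\]
with all radii distinct. Tag an atom on the $k$-th axis, and let $\tau$ be the transposition that fixes $k$. The environments $A^\sigma$ and $A^{\tau\sigma}$ have the same atoms on this axis. They differ by a quarter-turn of the antipodal pairs that lie on the equator.

These pairs contribute only to even $m$. Each shell of $C$ has two equatorial atoms $90^\circ$ apart, and so contributes nothing for $m\equiv2\pmod4$. Passing from $\sigma$ to $\tau\sigma$ therefore reverses the sign of the coefficients~\eqref{eq:coeff} with $m\equiv2\pmod4$, and leaves the others unchanged. Features of order at most two are not affected. Pairing $\sigma$ with $\tau\sigma$ separately for each axis, we obtain for every function $\psi$
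\begin{equation}
\sum_\sigma\operatorname{sgn}(\sigma)\sum_{j}\psi\big(\bxi(A^\sigma_{ij})\big)=0 .
\label{eq:relation}
\end{equation}

First let $C$ be the single shell with signs $(+,+,+)$, which gives seven neighbors. An orthogonal symmetry of $A^{\rm id}$ must permute the $\be_k$ and preserve the first two axes, so it is the identity. Thus $A^{\rm id}$ is chiral. Each $A^\sigma$ is the image of $A^{\rm id}$ under a permutation matrix. It is therefore congruent to $A^{\rm id}$ for even $\sigma$, and to its mirror image for odd $\sigma$. By~\eqref{eq:relation}, the two mirror forms have the same multiset of descriptors. This proves Theorem~\ref{thm:sharp}(a) for the simple class.

Next let $C$ consist of three shells with signs $(+,+,+)$, $(-,+,+)$ and $(+,-,+)$, which gives 13 neighbors. The only orthogonal map preserving $C$ is the identity, so the six $A^\sigma$ lie in different $O(3)$ orbits. There is hence a continuous $O(3)$-invariant function with $y(A^\sigma)=\operatorname{sgn}\sigma$. By~\eqref{eq:relation}, every sum of pair terms makes an error of at least $1$ on one of these six environments. This proves Theorem~\ref{thm:sharp}(b).

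\subsection{Overlapping and weighted environments}

Place $\frac52+\mathbf v\cdot x$ atoms at each vertex $x=\pm\be_k$ of an octahedron, where $\mathbf v=(\frac12,\frac32,\frac52)$. The multiplicities are $3,2,4,1,5,0$. They are all different, so this environment of 15 atoms is chiral. Set $q=4$ in this case.

For the weighted class, give each vertex $x$ of a unit icosahedron the weight $2+\mathbf v\cdot x$, where the unit vector $\mathbf v$ is fixed by no non-trivial symmetry of the icosahedron. This environment is also chiral. Set $q=5$. In both cases we rescale the positions to lie inside the cutoff.

Tag any atom. For a suitable origin of the azimuth, each off-axis channel is supported in $Z_q$ or $\pi+Z_q$. There it has the form $u_c+u'_c\cos(t-\phi)$, where $u_c,u'_c$ are real and $\phi$ is the azimuth of $\mathbf v$. A coefficient~\eqref{eq:coeff} is thus a real multiple of $1$, $e^{\ii\phi}$ or $e^{-\ii\phi}$ when $m\equiv0$, $1$ or $-1\pmod q$, respectively, and it vanishes otherwise.

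A non-zero product of fewer than $q$ coefficients with $\sum_\alpha m_\alpha=0$ contains the two phases equally often, so it is real. Reflection in a plane through the bond conjugates every feature. At order $q-1$, each atom therefore has the same descriptor as its counterpart in the mirror image. This completes the proof of Theorem~\ref{thm:sharp}(a).

\subsection{Insufficient resolution}

The angular bound adapts the two-polygon examples of Refs.~\cite{domina,hordan26}. Let $p=\lmax+1$. Inscribe two regular $p$-gons in the same circle about the center, with relative angle $\beta\in(0,\pi/p)$. The coefficients with $l\le\lmax$ are those of a uniform ring, whatever the value of $\beta$. All atoms of all these environments thus have the same descriptor, although different values of $\beta$ give non-congruent environments. They have $2(\lmax+1)$ neighbors.

For the radial bound, consider the map that sends $\nrad+1$ increasing radii in an open interval to the $\nrad$ sums $\sum_r\fcut(r)r^\kappa$. By invariance of domain, it is not injective. Choose two different sets of radii $P_1,P'_1$ with equal sums. Choose another such pair $P_2,P'_2$ in a disjoint interval.

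Put atoms at the radii $P_1\cup P_2$ on one ray, and at $P'_1\cup P'_2$ on the opposite ray. For the second environment, exchange $P_2$ and $P'_2$. The two environments are not congruent. They have the same set of radii, and every tag sees the same coefficients~\eqref{eq:coeff}. They have $4(\nrad+1)$ neighbors. This proves Theorem~\ref{thm:sharp}(c).

\subsection{Too few tags}

Fix $\nu$ and an integer $p>\max(\nu,2)$. In $h=\lfloor d/2\rfloor$ mutually orthogonal planes, place centered regular $p$-gons of distinct radii. On the $k$-th polygon, give the vertex at angle $t\in Z_p$ the weight $2+\cos(t-\phi_k)$, where $\phi_k\in\{0,\pi/p\}$. The largest weight on each polygon reveals $\phi_k$, so these $2^h$ environments are pairwise non-congruent.

Any $N<h$ tags miss some plane, say the $k$-th. Rotations of that plane fix the tags, so the histogram may be averaged over their subgroup $Z_p$. The phase $\phi_k$ then enters only through sums
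\[
\sum_{t\in Z_p}\prod_{\alpha=1}^{s}\big(2+\cos(t+b_\alpha-\phi_k)\big),\qquad s\le\nu<p,
\]
and these do not depend on $\phi_k$. Each term of an additive model is thus independent of at least one phase. The alternating sum of its predictions over the $2^h$ environments vanishes. The model therefore cannot approximate a function that takes the alternating values $\pm1$ on them. This completes the proof of Theorem~\ref{thm:rank}.

\end{document}
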